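# The Number of Parameters Needed to Fit a Data Set with Weights that Depend Continuously on the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baum showed in 1988 that a network with about $N+d$ weights can memorize $N$ points in general position in $\mathbb R^d$. For separated points, deep networks are now known to need only about $\sqrt N+d$. These theorems leave open how many weights are needed if they must be a continuous function of the data, as they are after any fixed number of gradient steps on a smooth network. This paper determines that number, over all architectures and activations. For two classes it is exactly $\lfloor N/2\rfloor d$. For labels in $\mathbb R^m$ it is $N\max\{d/2,m\}+O(N+d)$, and a ReLU network trained in closed form attains it. As a consequence, gradient flow from a given initialization needs order $Nd$ parameters to fit every well separated data set.

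## 1 Introduction

Baum [1] proved that $\lceil N/d\rceil$ threshold neurons can classify any $N$ points in general position in $\mathbb R^d$. Zhang et al. [2] fitted arbitrary real labels on distinct points with $2N+d$ parameters. For separated points and finitely many classes, Park et al. [3] made the count sublinear in $N$. Vardi, Yehudai and Shamir [4] reduced it to $\tilde O(\sqrt N+d)$.

Each of these constructions begins with a choice, such as a direction along which the inputs are distinct, and that choice jumps as the data move. Many training procedures cannot jump. Once the random seed is fixed, a given number of steps of stochastic gradient descent on a smooth model is a continuous function of the data. How many parameters does a *continuous* training rule need to reach zero loss?

For function approximation, the cost of continuity has been studied since DeVore, Howard and Micchelli [5]; see also [6, 7]. Their Borsuk–Ulam argument varies the target function, and Yarotsky [8] applied it to gradient flow. For $N$ scalar labels it gives a lower bound of $N$ parameters.

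More is known for linear models with fixed features, where the question is Borsuk's problem on regular embeddings. Such a model needs at least $\lfloor N/2\rfloor(d+1)$ features [9], and nearly $Nd$ when $d$ is a power of two [10, 11], while $N(d+1)$ always suffice (see [12]). These theorems concern linear independence and do not cover trained hidden layers. To our knowledge, the gap between $N$ and $N(d+1)$ has remained open for nonlinear models.

The product $Nd$ also appears in the law of robustness of Bubeck and Sellke [13]. That law assumes a Lipschitz predictor and polynomially bounded weights. Here nothing is assumed about the predictor or the size of the weights.

This paper closes the gap, including the leading constant. For scalar labels, as $N,d\to\infty$, the counts are as follows.

| Requirement on the training rule | Parameters |
|---|---|
| None | at most $2N+d$, by [2] |
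| Continuous | $(\frac12+o(1))Nd$ |
| Continuous and independent of the order of the data, with $d$ a power of two | $(1+o(1))Nd$ |

Section 2 gives the main theorem and its proof, then examines the assumptions. Extensions to network width, to unordered data and to imperfect fitting follow.

## 2 Main Theorem and Discussion

Fix $N\ge2$ and write $k=\lfloor N/2\rfloor$. A *data set* is a list $D=((x_1,y_1),\dots,(x_N,y_N))$ with distinct inputs $x_i\in\mathbb R^d$ and labels $y_i\in\mathbb R^m$. Data sets carry the Euclidean topology. We call $D$ *well separated* if its inputs lie in the closed unit ball and are at least $1/10$ apart.

A *model with $P$ parameters* is any function $F:\mathbb R^P\times\mathbb R^d\to\mathbb R^m$. A *rule* is a map $\Theta$ from data sets to $\mathbb R^P$. The rule is *exact* if

$$F(\Theta(D),x_i)=y_i\qquad\text{for every }D\text{ and every }i.$$

Two data sets *conflict* if some point is an input of both and has different labels in them. An exact rule must assign different parameters to conflicting data sets.

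Write $t_+=\max\{t,0\}$ and $\operatorname{clip}(t)=t_+-(t-1)_+$. We use the Borsuk–Ulam theorem in the following form. If $K=-K$ is a convex body in $\mathbb R^M$ and $P<M$, then every continuous map $\partial K\to\mathbb R^P$ takes the same value at some pair $q,-q$.

### 2.1 Continuous Memorization Theorem

**Theorem 1.** *Let $P^*$ be the least $P$ for which some model with $P$ parameters has a continuous exact rule. Then*

$$\max\{kd,\;Nm\}\;\le\;P^*\;\le\;N\max\{\lceil d/2\rceil,\,m\}+8N+2 .$$

*The upper bound is achieved by a closed-form rule for a ReLU network of size polynomial in $N,d,m$, whose remaining weights are fixed in advance. If $N\le3^d$, the lower bound holds even for rules defined only on well separated data sets.*

#### 2.1.1 Proof

**Step 1: the lower bound.** Let $Q=B^{d-1}\times[-1,1]$, where $B^{d-1}$ is the closed unit ball of $\mathbb R^{d-1}$. For $q=(u,\tau)\in Q$, put $h=\sqrt{1-|u|^2}$ and

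$$z^+(q)=\big(u,\,(\tau+1)h\big),\qquad z^-(q)=\big(-u,\,(\tau-1)h\big).$$

These two points have norm at most $2$ and are exactly $2$ apart. Direct substitution gives

$$z^+(q)=z^-(-q)\iff(\tau+1)h=0,\qquad z^-(q)=z^+(-q)\iff(\tau-1)h=0. \tag{1}$$

At least one of the two equalities holds at every $q\in\partial Q$.

Choose centers $p_1,\dots,p_{\lceil N/2\rceil}$ that are at least $3/10$ apart. For $\mathbf q=(q_1,\dots,q_k)\in Q^k$, let $D(\mathbf q)$ consist of the inputs $p_i+z^\pm(q_i)/20$ with labels $\pm(1,0,\dots,0)$, listed in a fixed order. If $N$ is odd, add the input $p_{k+1}$ with a fixed label. All inputs are at least $1/10$ apart, and $D(\mathbf q)$ is continuous in $\mathbf q$.

By comparing volumes, a maximal $3/10$-separated subset of the ball of radius $9/10$ has at least $3^d$ points. So if $N\le3^d$, the centers can be chosen to make every $D(\mathbf q)$ well separated.

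If $\mathbf q\in\partial(Q^k)$, then some $q_i$ lies in $\partial Q$, and $D(\mathbf q)$ conflicts with $D(-\mathbf q)$ by (1). Since $Q^k$ is a symmetric convex body in $\mathbb R^{kd}$, the Borsuk–Ulam theorem gives $P\ge kd$.

For the bound $P\ge Nm$, argue as in [5]. Fix the inputs and let the labels range over the unit sphere of $\mathbb R^{Nm}$. Opposite label vectors give conflicting data sets.

**Step 2: an incidence bound.** For the upper bound we will store, for each input, an affine subspace of half the dimension passing through it. We need to know that these subspaces contain few of the other inputs. The following lemma is a weak form of Whiteley's count for lines with generic directions [14], and we give a direct proof.

Fix real numbers $\lambda_1,\dots,\lambda_N$ that are algebraically independent over $\mathbb Q$.

**Lemma.** *For any real $\gamma_1,\dots,\gamma_N$, the lines $\{(p',p''):p'+\lambda_ip''=\gamma_i\}$ have at most $5N$ incidences with any $N$ distinct points of the plane.*

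*Proof.* Repeatedly delete a point lying on at most four remaining lines, or a line containing at most one remaining point. If everything is deleted, there were at most $4N+N$ incidences.

Otherwise $L\ge1$ lines remain. Each contains at least two remaining points, and each remaining point lies on at least five of them. Mark two remaining points on each line, and order the lines uniformly at random. Call a marked point of a line *new for that line* if fewer than two earlier lines pass through it. This has probability at most $2/5$. Hence in some order there are at most $4L/5$ pairs consisting of a line and a marked point new for it.

Adjoin the coefficients $(\lambda_i,\gamma_i)$ of these lines to $\mathbb Q$ in that order. A marked point that is not new is the intersection of two earlier lines, so its coordinates already lie in the field. One such point determines $\gamma_i$ rationally from $\lambda_i$. Two such points determine both coefficients.

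Each line therefore raises the transcendence degree by at most its number of new marked points. The final degree is at most $4L/5$, yet the field contains $L$ algebraically independent numbers $\lambda_i$. This is a contradiction. ∎

Let $a=\max\{\lceil d/2\rceil,m\}$. Pad with zeros so that labels lie in $\mathbb R^a$ and inputs have the form $x=(x',x'')\in\mathbb R^a\times\mathbb R^a$. Define

$$\varphi_l(x)=x'+\lambda_lx'',\qquad \rho_{jl}=\|\varphi_l(x_j)-\varphi_l(x_l)\|_1\quad(j\ne l).$$

These numbers have two properties.

* The numbers $\rho_{jl}$ and $\rho_{lj}$ never both vanish, because $\ker\varphi_j\cap\ker\varphi_l=\{0\}$.
* At most $4N$ of the $\rho_{jl}$ vanish. To see this, choose $\zeta\in\mathbb R^a$ so that the planar points $(\zeta\cdot x_j',\zeta\cdot x_j'')$ are distinct, and apply the lemma with $\gamma_l=\zeta\cdot\varphi_l(x_l)$. Point $l$ lies on line $l$, which accounts for $N$ incidences. Each vanishing $\rho_{jl}$ gives a further one.

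Let $\eta$ be the minimum of all the numbers $\max\{\rho_{jl},\rho_{lj}\}$ and, if $N(N-1)>4N$, of the $(4N+1)$-st smallest of the $\rho_{jl}$. Then $\eta$ is positive and continuous in $D$. Put

$$\Lambda=4/\eta,\qquad A_{jl}=\operatorname{clip}(4-\Lambda\rho_{jl}).$$

We have $A_{jl}>0$ exactly when $\rho_{jl}<\eta$. So at most $4N$ of the $A_{jl}$ are nonzero, and

$$\Lambda\rho_{jl}<3\quad\Longrightarrow\quad A_{jl}=1\ \text{ and }\ A_{lj}=0. \tag{2}$$

**Step 3: recording $A$ in $8N$ numbers.** Let $s=4N$, and number the ordered pairs $(j,l)$ with $j\neq l$ by integers $e=1,\dots,N(N-1)$. Starting at $0$, lay open intervals $I_1,I_2,\dots$ end to end, giving $I_e$ the length $(1+1/s)A_e$. They are disjoint and lie in $(0,s+1)$. For $r=1,\dots,s$, put

$$\mu_r=\sum_e\operatorname{dist}(r,\mathbb R\setminus I_e),\qquad \nu_r=\sum_e e\cdot\operatorname{dist}(r,\mathbb R\setminus I_e).$$

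These numbers are continuous in $D$. From them alone we can compute

$$B_e=\operatorname{clip}\Big(2s\sum_{r=1}^s\big(\mu_r-|\nu_r-e\mu_r|\big)_+\Big).$$

If $r\in I_{e'}$, then $|\nu_r-e\mu_r|=|e'-e|\,\mu_r$. If $r$ lies in no interval, then $\mu_r=\nu_r=0$. In both cases the $r$-th summand equals $\operatorname{dist}(r,\mathbb R\setminus I_e)$.

An interval of length $1+1/s$ inside $(0,s+1)$ contains an integer $r\in\{1,\dots,s\}$ at distance at least $1/(2s)$ from both ends. Therefore

$$B_e=A_e\quad\text{whenever }A_e\in\{0,1\}. \tag{3}$$

**Step 4: the rule and the model.** Put

$$Y=1+\max_l\|y_l\|_1,\qquad c_l=\varphi_l(x_l)+\frac{y_l}{\Lambda Y}\in\mathbb R^a .$$

The rule returns the vectors $c_l$, the numbers $\mu_r,\nu_r$, and the two scales $\Lambda,Y$. These are $Na+8N+2$ continuous functions of $D$. Given these parameters and a point $x$, the model computes

$$t_l(x)=\Lambda\big(c_l-\varphi_l(x)\big),\qquad \chi_l(x)=\operatorname{clip}\big(2-\|t_l(x)\|_1\big),$$

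$$G_j(x)=\Big(\chi_j(x)-\sum_{l\ne j}\big(\chi_l(x)-B_{jl}\big)_+\Big)_+ .$$

It outputs the first $m$ coordinates of $Y\sum_jG_j(x)\,t_j(x)$.

**Step 5: verification.** We have $t_l(x_l)=y_l/Y$, so $\chi_l(x_l)=1$. For $j\ne l$ we have $\|t_l(x_j)\|_1\ge\Lambda\rho_{jl}-1$. By (2) and (3),

$$\chi_l(x_j)>0\quad\Longrightarrow\quad B_{jl}=1\ \text{ and }\ B_{lj}=0. \tag{4}$$

By (4), every term of the sum in $G_j(x_j)$ vanishes. Thus $G_j(x_j)=1$.

Now let $i\ne j$. If $\chi_j(x_i)=0$, then $G_j(x_i)=0$. Otherwise (4) gives $B_{ji}=0$. The term $l=i$ of the sum then equals $1$, and again $G_j(x_i)=0$. The output at $x_i$ is therefore $Yt_i(x_i)=y_i$.

Finally, we write the model as a ReLU network. The $c_l,\mu_r,\nu_r$ enter as biases, and $\Lambda,Y$ enter as shared weights. Absolute values and clipping take two ReLUs each.

Only the products $G_jt_j$ remain. For each coordinate $t$ of $t_j$, let $\bar t$ be $t$ truncated to $[-1,1]$, and replace $G_jt$ by

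$$(\bar t+G_j-1)_+-(-\bar t+G_j-1)_+ .$$

This equals $0$ when $G_j=0$, and it equals $t$ when $G_j=1$ and $|t|\le1$. The outputs on the data are unchanged, and the network has polynomial size. ∎

#### 2.1.2 Discussion of Theorem and Assumptions

The lower bound uses no property of $F$. It covers every depth, every pattern of weight sharing, discontinuous activations, and weights of unlimited size and precision.

Continuity of the rule is essential. When $N\le3^d$, each data set $D(\mathbf q)$ of Step 1 can be fitted by a ReLU network with $\tilde O(\sqrt N+d)$ parameters [4]. Fitting all of them continuously takes $\lfloor N/2\rfloor d$.

It is also essential that the inputs vary. For fixed inputs, $Nm$ parameters suffice, since the rule can return the labels.

One might expect the costs of inputs and labels to add. The theorem shows that only the larger cost is paid. The vector $c_l$ does both jobs: its approximate value recognizes $x_l$, and its small offset from $\varphi_l(x_l)$ carries $y_l$.

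#### 2.1.3 Alternative Statement for Two Classes

For binary classification the count is exact. A *two-class* data set has labels in $\{-1,1\}$. Its $i$-th point is *misclassified* if $y_iF(\Theta(D),x_i)\le0$.

**Theorem 2.** *The least number of parameters with which a continuous rule can correctly classify every two-class data set is exactly $\lfloor N/2\rfloor d$.*

*Proof.* Step 1 uses only two opposite labels, so it gives the lower bound.

For the upper bound, list the coordinates of the points in the smaller class, taking the positive class in a tie. Pad this list with zeros to a vector in $\mathbb R^{kd}$. Choose $2^N$ disjoint open cubes in $\mathbb R^{kd}$, one for each label vector, together with a homeomorphism from $\mathbb R^{kd}$ onto each. The rule returns the image of the padded list in the cube of its label vector. It is continuous because the label vector is locally constant.

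The model recovers the label vector and the listed points. It outputs their label at those points and the opposite label elsewhere. ∎

Thus, in the worst case, no continuous classifier uses fewer parameters than a verbatim copy of the smaller class.

### 2.2 Extension to the width of the first hidden layer

The network of Theorem 1 has many fixed weights. For ordinary networks it is natural to count neurons as well. Say that a model has a *first layer of width $n$* if $F(\theta,x)=H(\theta,W(\theta)x)$, where $W(\theta)$ is an $n\times d$ matrix continuous in $\theta$ and $H$ is arbitrary.

**Theorem 3.**

*(a) If a continuous rule correctly classifies every two-class data set, then the first layer has width at least $\min\{N-1,d\}$.*

*(b) Let $\sigma$ be the ReLU, or a continuous function with limits $0$ at $-\infty$ and $1$ at $+\infty$. Then one hidden layer of $N-1$ neurons with activation $\sigma$, followed by an affine output layer, has a continuous exact rule.*

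*Proof.* (a) The case $d=1$ is immediate, so let $d\ge2$. For $v\in(S^{d-1})^{N-1}$, give the label $1$ to the points $x_i=(i/N)v_i$ for $i<N$, and the label $-1$ to $x_N=0$. Let $W_v$ be the first-layer matrix chosen by the rule. Correct classification forces $W_vv_i\ne0$. Hence

$$\Phi_i(v)=\frac{W_v^TW_vv_i}{|W_v^TW_vv_i|}$$

is well defined and continuous, and $\Phi_i(v)\cdot v_i>0$.

Normalized straight lines give a homotopy from $\Phi=(\Phi_1,\dots,\Phi_{N-1})$ to the identity of $(S^{d-1})^{N-1}$. So $\Phi$ has degree one and is onto. For some $v$, the vectors $\Phi_i(v)$ therefore span a space of dimension $\min\{N-1,d\}$. They all lie in the row space of $W_v$.

(b) As in [2, 15], we make the matrix of hidden outputs triangular or nearly so. Those constructions order the points along a chosen direction. We order them by distance from $x_N$, which requires no choice.

Let $\delta$ be the least distance between two inputs, and let $\xi_i=x_i-x_N$. For $i<N$, put

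$$\ell_i(x)=1+\frac{4}{\delta^2}\,\xi_i\cdot(x-x_i).$$

Then $\ell_i(x_i)=1$. Moreover,

$$2\,\xi_i\cdot(x_j-x_i)=|\xi_j|^2-|\xi_i|^2-|x_j-x_i|^2 ,$$

so $\ell_i(x_j)\le-1$ whenever $j\ne i$ and $|\xi_j|\le|\xi_i|$.

Take hidden neurons $g_i=\sigma(T\ell_i)$ for $i<N$, and let $g_N=1$ supply the output bias. Let $M_{ji}=g_i(x_j)$. To compute $\det M$, list both rows and columns by increasing $|\xi_i|$, so that $N$ comes first.

For the ReLU with $T=1$, the matrix is then lower triangular with unit diagonal. For a sigmoidal $\sigma$, all entries are bounded. As $T\to\infty$, the diagonal entries tend to $1$ and those above the diagonal tend to $0$, uniformly in $D$. So one value of $T$, depending only on $N$ and $\sigma$, makes $M$ invertible for every $D$.

The output weights $M^{-1}(y_1,\dots,y_N)^T$ fit the data. They and the hidden weights are continuous in $D$. ∎

For these activations and $d\ge N-1$, the least width is therefore exactly $N-1$. For scalar labels and large $N,d$, this shallow network is within a factor $2+o(1)$ of the optimum in Theorem 1. Depth can save no more than that factor.

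If the output node has an activation with a continuous inverse, and the labels lie in its range, one first applies the inverse to the labels, as in [16]. The construction is otherwise unchanged.

### 2.3 Extension to rules that ignore the order of the data

The rule of Theorem 1 treats each position in the list differently. Call a rule *symmetric* if permuting the $N$ examples does not change its output. Full-batch gradient descent from a fixed initialization is symmetric. For symmetric rules, Chisholm's bound for linear models extends to all models.

**Theorem 4.** *Let $m=1$. Let $d_0$ be the largest power of two not exceeding $d$, and let $b(N)$ be the number of ones in the binary expansion of $N$. The least number $P_{\rm sym}$ of parameters for a continuous symmetric exact rule satisfies*

$$N+(d_0-1)(N-b(N))\;\le\;P_{\rm sym}\;\le\;N(d+1).$$

*Proof.* Restrict the inputs to $\mathbb R^{d_0}$. Data sets modulo permutation form a vector bundle $E$ of rank $N$ over the space of $N$-element subsets of $\mathbb R^{d_0}$. The fiber over a subset is its space of labelings.

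Chisholm [11] proved that, for $d_0$ a power of two, the dual Stiefel–Whitney class $\bar w_J(E)$ is nonzero for $J=(d_0-1)(N-b(N))$. The case $d_0=2$ is due to Cohen and Handel [10], and the case $d_0=1$ is trivial.

A continuous symmetric exact rule defines the map $(X,y)\mapsto\Theta(X,y)-\Theta(X,-y)$ on the sphere bundle of $E$. This map is odd in $y$ and never zero. It induces a map from the projective bundle of $E$ to $\mathbb{RP}^{P-1}$ under which the generator pulls back to the tautological class $w$. Hence $w^P=0$ in mod 2 cohomology.

By the projective bundle formula, integration over the fiber sends $w^{N-1+J}$ to $\bar w_J(E)\ne0$. Therefore $P\ge N+J$.

The upper bound is the usual generic projection argument; see [12]. Let $V(x)$ be the vector of all monomials of degree less than $N$. Its values at $N$ distinct points are linearly independent. The unit vectors of the form $\sum_{i=1}^N\beta_iV(x_i)$ make up a semialgebraic set of dimension less than $N(d+1)$. So a generic linear map $\Pi$ into $\mathbb R^{N(d+1)}$ vanishes on none of them.

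The features $\Pi V(x_i)$ are then independent for every data set. The solution of $\theta\cdot\Pi V(x_i)=y_i$ with least norm is a continuous symmetric exact rule. ∎

When $d$ is a large power of two and $N$ is large, ignoring the order of the examples therefore doubles the required number of parameters.

### 2.4 Approximate vs. perfect fitting

Allowing some training error does not remove the factor $d$.

**Theorem 5.** *Let $d\ge2$ and $N\le3^d$, and suppose that $j=\lfloor P/(d-1)\rfloor<k$. There is a compact family $\mathcal K$ of well separated two-class data sets such that, for every model with $P$ parameters and every continuous rule on $\mathcal K$:*

*(a) on some $D\in\mathcal K$, at least $k-j$ points are misclassified;*

*(b) on some $D\in\mathcal K$, the mean squared error is at least $2(k-j)/N$.*

*Conversely, for $1\le P\le kd$, some model with $P$ parameters has a continuous rule that misclassifies at most $k-\lfloor P/d\rfloor$ points of every two-class data set.*

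*Proof.* Let $\Sigma$ be the unit sphere in the space of polynomial maps $\pi:\mathbb R\to\mathbb R^{d-1}$ of degree at most $j$. This space has dimension $(j+1)(d-1)>P$.

For $\pi\in\Sigma$, at most $j$ of the vectors $\pi(1),\dots,\pi(k)$ vanish. By compactness, the $(j+1)$-st smallest of their norms is bounded below on $\Sigma$ by some $\kappa>0$. Put

$$u_i(\pi)=\frac{\pi(i)}{\max\{\kappa,|\pi(i)|\}} .$$

Each $u_i$ is odd and continuous, and at least $k-j$ of the $u_i(\pi)$ are unit vectors. Let $D_\pi$ be the data set of Step 1 with $q_i=(u_i(\pi),0)$, and let $\mathcal K=\{D_\pi:\pi\in\Sigma\}$.

By the Borsuk–Ulam theorem, the rule gives the same predictor $f$ to some pair $D_\pi,D_{-\pi}$. When $|u_i(\pi)|=1$, both equalities in (1) hold. So at least $2(k-j)$ points are inputs of both data sets, with opposite labels.

Each such point $x$ is misclassified in at least one of the two data sets. It also contributes $(f(x)-1)^2+(f(x)+1)^2\ge2$ to their combined squared error. Averaging over the two data sets gives (a) and (b).

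For the converse, use the rule of Theorem 2 with cubes in $\mathbb R^P$, listing at most $\lfloor P/d\rfloor$ points of the smaller class. ∎

Up to rounding, and until it reaches $1$, the best guaranteed training accuracy thus lies between $\frac12+\frac P{Nd}$ and $\frac12+\frac P{N(d-1)}$.

The next corollary allows unlimited training time and several restarts. Its compactness step follows [8].

**Corollary 6.** *Let $d\ge2$, let $N\le3^d$ be even, and let $F:\mathbb R^P\times\mathbb R^d\to\mathbb R$ be of class $C^2$. Run gradient flow on the mean squared error from $R$ initial points, each fixed or continuous in the data. There is a well separated two-class data set on which every run, at every time, has loss at least*

$$1-\frac{2R(P+1)}{N(d-1)} .$$

*Proof.* We may assume that the bound is positive. Along each run the loss does not increase, and $\int|\dot\theta|^2\,dt$ is at most the initial loss. So the flow exists for all time. At each time it is continuous in the data, because its vector field is $C^1$.

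At time $t$, record the $R$ parameter vectors and their $R$ losses. This is a continuous rule with $R(P+1)$ parameters, for the model that evaluates the first run of least recorded loss.

Take $\mathcal K$ from Theorem 5 for this number of parameters. By (b), the set of $D\in\mathcal K$ on which all $R$ losses at time $t$ meet the bound is nonempty. These sets are compact and decrease with $t$, so they have a common point. ∎

The zero predictor has loss $1$. So with $o(Nd)$ parameters, a run of gradient flow does essentially no better than predicting zero on some well separated data set.

With the $N(d+1)$ features of Theorem 4, gradient flow solves a consistent linear least squares problem, and its loss tends to zero on every data set. The threshold for gradient flow is therefore of order exactly $Nd$.

### 2.5 Strengths and Weaknesses

The lower bounds apply to all architectures at once, and the main one holds on data with a constant separation. The matching rule in Theorem 1 needs no iteration. It uses only arithmetic, absolute values and order statistics.

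The lower bounds are worst-case statements. On random data, $\tilde O(N)$ parameters can be enough for gradient descent to succeed with high probability [17]. The hard data set in Corollary 6 depends on the initial points, so it does not contradict such results. Procedures that branch on the data are not covered in general.

Three constants are not determined here:

* the coefficient of the $O(N+d)$ term in Theorem 1;
* the leading constant when the fixed weights of a network are counted along with the trained ones, which for scalar labels lies between $\frac12$ and $1$;
* the leading constant for symmetric rules when $d$ is not a power of two, which lies in the same range.

## 3 Conclusion

A training rule that is continuous in the data needs exactly $\lfloor N/2\rfloor d$ parameters to classify every $N$ points of $\mathbb R^d$ into two classes. It needs $N\max\{d/2,m\}+O(N+d)$ to fit labels in $\mathbb R^m$. The much smaller deep networks known to memorize separated data can therefore be reached on all such data only by rules that jump. For continuous rules with scalar labels, one hidden neuron per example is asymptotically within a factor two of the best architecture.
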